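# Regularization by Denoising: Sharp Limits on Explicit Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reehorst and Schniter showed that the residual $x-f(x)$ of a denoiser with a non-symmetric Jacobian is not the gradient of any regularizer. Their theorem leaves open whether the images returned by Regularization by Denoising (RED) could still minimize some regularized cost, for most measurements or approximately. We answer this question for arbitrary regularizers, which need not be convex, continuous, or even measurable. We introduce an explicit asymmetry index $\tau$ and prove that the measurements at which a regular RED solution is a local minimizer form a set of Hausdorff codimension at least $\max\{\tau/2,\sqrt\tau/8\}$. The same exponent controls the probability of approximate agreement. We then construct regularizers that attain this exponent up to a universal factor, for every continuously differentiable denoiser near every solution with positive definite response. In particular, the square-root law for weak asymmetry and the linear law for strong asymmetry are both sharp, uniformly in the dimension.

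## I. Introduction

Suppose that an image $x^0\in\mathbb R^N$ is to be estimated from $y=Ax^0+\sigma\xi\in\mathbb R^M$, where $A$ is known and $\xi$ is standard Gaussian noise. Variational methods select a regularizer $\rho$ and a weight $\lambda>0$, and minimize

$$\mathcal C_\rho(x;y)=\frac1{2\sigma^2}\|Ax-y\|^2+\lambda\rho(x).\tag{1}$$

The RED algorithms of Romano, Elad, and Milanfar [1] instead select a denoiser $f$ and solve

$$A^\top(Ax-y)+\gamma\big(x-f(x)\big)=0,\qquad \gamma=\lambda\sigma^2.\tag{2}$$

Equation (2) is the stationarity condition of (1) when $\nabla\rho(x)=x-f(x)$. The impossibility theorem of Reehorst and Schniter [2, Thm. 1] says that no such $\rho$ exists if the Jacobian $Jf$ is non-symmetric, as they found it to be for several standard denoisers.

That theorem asserts only that the gradient identity fails somewhere. Indeed, for continuous $f$ on a bounded open set, Alberti's theorem [3] provides a $C^1$ function $\rho$ for which the identity holds outside a set of arbitrarily small measure. Moreover, a user of RED observes reconstructions rather than gradients. This suggests the following question:

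> *For how many measurements $y$ can a single regularizer have a minimizer at, or close to, the RED solution?*

We answer it in terms of an asymmetry index $\tau$, computed from $A$, $\gamma$, and $Jf$, and the function

$$\kappa(\tau)=\max\{\tau/2,\ \sqrt\tau/8\}.\tag{3}$$

For every regularizer, exact agreement is confined to a set of dimension at most $M-\kappa(\tau)$. Agreement to within $\varepsilon$ is confined, locally, to a set of volume $O(\varepsilon^\alpha)$ for every $\alpha<\kappa(\tau)$. Conversely, some regularizer achieves dimension at least $M-C_0\kappa(\tau)$, where $C_0$ is universal.

Section II collects standard tools. Section III proves the impossibility results. Section IV proves their sharpness and discusses earlier work, and Section V concludes.

## II. Background

### A. Regularizers and Minimizers

A *regularizer* is any function $\rho:\mathbb R^N\to(-\infty,+\infty]$. It may depend on $f$, $A$, $\sigma$, and $\lambda$, but not on $y$. A point $x$ is an *$r$-local minimizer* if $\rho(x)<\infty$ and $\mathcal C_\rho(x;y)\le\mathcal C_\rho(x';y)$ whenever $\|x'-x\|\le r$. It is a *local minimizer* if this holds for some $r>0$.

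For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm. Volumes and probabilities of non-measurable sets are understood as outer measures.

### B. Standard Tools

We use the following facts.

1. For proper closed convex $\varphi$, we have $a=\operatorname{prox}_\varphi(a+b)$ exactly when $b\in\partial\varphi(a)$. Both $\operatorname{prox}_\varphi$ and $\mathrm{Id}-2\operatorname{prox}_\varphi$ are 1-Lipschitz gradient fields [4].
2. A Lipschitz map is differentiable almost everywhere. If it is a gradient field, its Jacobian is symmetric almost everywhere.
3. A Lipschitz map from a subset of $\mathbb R^M$ into $\mathbb R^M$ extends to $\mathbb R^M$ with the same constant (Kirszbraun's theorem [5]).
4. A compact set that is the disjoint union of $k$ similar copies of itself, each with ratio $q<1$, has Hausdorff dimension $\log k/\log(1/q)$ [6].

## III. Impossibility for Arbitrary Regularizers

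In this section, we first attach a convex potential to any family of minimizers. We then bound the set on which the subgradients of such a potential can follow a non-symmetric map.

### A. Preliminaries

As in [2], the denoiser is differentiable on an open set $\mathcal X\subset\mathbb R^N$. We call $(y,x)$ a *RED pair* if $x\in\mathcal X$ and (2) holds. The pair is *regular* if

$$H(x)=A^\top A+\gamma\big(I-Jf(x)\big)$$

is invertible. In that case, its *response* is

$$B(x)=AH(x)^{-1}A^\top .$$

Along a differentiable branch $\hat x(y)$ of solutions, $B$ is the Jacobian of $y\mapsto A\hat x(y)$.

Write a matrix $B\in\mathbb R^{M\times M}$ as $S+K$, with $S$ symmetric and $K$ antisymmetric. Let

$$h(s)=\tan\big(\tfrac12\arctan s\big)=\frac{s}{1+\sqrt{1+s^2}},$$

so that $0.4\min\{1,s\}\le h(s)\le\min\{1,s\}$. With $s_k(\cdot)$ denoting singular values, the *asymmetry index* of $B$ is

$$\tau(B)=\sup_{P\succ0,\ P\succeq S}\ \sum_{k=1}^M h\big(s_k(P^{-1/2}KP^{-1/2})\big).\tag{4}$$

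The index lies in $[0,M]$ and vanishes exactly when $B$ is symmetric. Taking $P=\|B\|I$ gives $\tau(B)\ge0.4\|K\|_*/\|B\|$ for $B\ne0$. If $S\succ0$, the supremum is attained at $P=S$, because $S^{1/2}P^{-1/2}$ is a contraction. The angles $\arctan s_k$ are then the magnitudes of the matrix phases of $B$ studied in [7].

The following observations relate these notions to the denoiser.

* If $\|Jf(x)\|<1$, or if $\|Jf(x)\|\le1$ and $A$ is injective, then $H+H^\top\succ0$ and the pair is regular. If in addition $A$ has full row rank, then $S\succ0$.
* If $A$ is injective, then $\tau(B(x))>0$ exactly when $Jf(x)$ is non-symmetric.
* If $G=\gamma(I-Jf(x))$ is invertible, then $I-B=(I+AG^{-1}A^\top)^{-1}$. Thus, at a given $x$ with non-symmetric Jacobian, $\tau(B(x))>0$ for almost every $A$ with $M\ge2$ rows.

### B. From Minimizers to Convex Potentials

The first lemma is a standard conjugacy argument; compare [8].

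**Lemma 1 (Convex potential).** *Let $\mathcal G$ be a nonempty set of pairs such that $\mathcal C_\rho(x;y)\le\mathcal C_\rho(x';y)<\infty$ for all $(y,x),(y',x')\in\mathcal G$. Then there is a proper closed convex $\varphi$ with $Ax\in\partial\varphi(y)$ for all $(y,x)\in\mathcal G$.*

*Proof.* Define

$$\varphi(z)=\sup_{(y',x')\in\mathcal G}\big\{\langle z,Ax'\rangle-\tfrac12\|Ax'\|^2-\gamma\rho(x')\big\}.$$

This is a supremum of affine functions. The expression in braces equals $\frac12\|z\|^2-\sigma^2\mathcal C_\rho(x';z)$. Hence, for $(y,x)\in\mathcal G$, the supremum at $z=y$ is finite and is attained by the affine function with slope $Ax$. ∎

### C. Sublevel Sets of Non-Conservative Fields

The next lemma produces both terms of (3).

**Lemma 2 (Sublevel sets).** *Let $\Omega\in\mathbb R^{M\times M}$ be antisymmetric. Let $\eta\ge0$ satisfy $\|\Omega\|+\eta\le1$ and $\nu:=\|\Omega\|_*-M\eta>0$. On $\mathbb R^M$, let*

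$$v(p)=\Omega p+e(p)-R(p),$$

*where $e$ is $\eta$-Lipschitz and $R$ is a 1-Lipschitz gradient field. Then, for every closed ball $\mathcal B$ of radius $r_0$ and every $\varepsilon>0$,*

$$\operatorname{vol}\{p\in\mathcal B:\|v(p)\|\le\varepsilon\}\le2V_0\,\varepsilon^{\kappa(\nu)},$$

*where $V_0$ is the volume of a ball of radius $r_0+1$.*

*Proof.* We first show that every compactly supported Lipschitz function $\chi\ge0$ satisfies

$$\nu\int\chi\le\int\|\nabla\chi\|\,\|v\|,\tag{5}$$

$$\nu\Big(\int\chi\Big)^2\le4\pi\int\|\nabla\chi\|\ \int\chi\|v\|.\tag{6}$$

By mollification, we may assume that $\chi$ is smooth. Identify the range of $\Omega$ isometrically with $\mathbb C^n$, so that $\Omega$ multiplies coordinate $k$ by $it_k$ with $t_k>0$. Then $2\sum_kt_k=\|\Omega\|_*$.

Let $Q$ be multiplication by $-i$ on this range and zero on its orthogonal complement. Since $Q$ is antisymmetric, $\operatorname{tr}(Q\,JR)=0$ almost everywhere. Therefore

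$$\operatorname{div}(Qv)=\|\Omega\|_*+\operatorname{tr}(Q\,Je)\ge\nu .$$

Multiplying by $\chi$ and integrating by parts gives (5).

For (6), let $\zeta\in\mathbb C^n$ have independent coordinates, each uniform on the unit circle. For $r>0$, consider the loop $\Gamma(\theta)=re^{i\theta}\zeta$, $0\le\theta\le2\pi$. Around any translate $p+\Gamma$, the linear part of $v$ has circulation $\pi r^2\|\Omega\|_*$, and $R$ has circulation zero. Subtracting the constant $e(p)$ shows that the circulation of $e$ has magnitude at most $2\pi\eta r^2n\le\pi r^2M\eta$. So $v$ has circulation at least $\pi r^2\nu$.

The minimum of $\chi$ on a closed loop is at least its initial value minus half its total variation. Consequently,

$$\pi r^2\nu\Big(\chi(p+\Gamma(0))-\frac12\int_0^{2\pi}|\langle\nabla\chi,\Gamma'\rangle|\,d\theta\Big)\le\int_0^{2\pi}\chi\,|\langle v,\Gamma'\rangle|\,d\theta,$$

where the fields in the integrands are evaluated at $p+\Gamma(\theta)$. We integrate over $p\in\mathbb R^M$, which removes the translations, and then average over $\zeta$. For every fixed vector $a$, we have $\mathbb E|\langle a,\Gamma'(\theta)\rangle|\le r\|a\|/\sqrt2$. Hence

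$$\int\chi\le\frac{\pi r}{\sqrt2}\int\|\nabla\chi\|+\frac{\sqrt2}{r\nu}\int\chi\|v\|.$$

Optimizing over $r$ gives (6).

Now let $Z$ be the sublevel set in the statement. We may assume that $Z\neq\emptyset$ and $\varepsilon<1$. Put $D=\operatorname{dist}(\cdot,Z)+\varepsilon/2$. Since $v$ is 2-Lipschitz, $\|v\|\le2D$. For $t>0$, define

$$U(t)=\int(t-D)_+,\qquad V(t)=\int_{\{D<t\}}D .$$

The function $U$ is locally Lipschitz, and $V=tU'-U$ almost everywhere.

Inequality (5) with $\chi=(t-D)_+$ gives $\nu U\le2V$. In (6), we take $\chi=(t-D^2/t)_+$. On $\{D<t\}$, this function satisfies $t-D\le\chi\le t$ and $\|\nabla\chi\|\le2D/t$, so

$$\nu U^2\le4\pi\cdot\frac{2V}{t}\cdot2tV=16\pi V^2 .$$

Since $4\sqrt\pi<8$, the two estimates yield $\kappa(\nu)U\le tU'-U$. Thus $U(t)/t^{1+\kappa(\nu)}$ is nondecreasing, and

$$\frac\varepsilon2\operatorname{vol}Z\le U(\varepsilon)\le\varepsilon^{1+\kappa(\nu)}U(1)\le\varepsilon^{1+\kappa(\nu)}V_0 .\qquad∎$$

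The potential in Lemma 1 need not have a Lipschitz gradient. We overcome this with Minty's change of variables [9], in coordinates adapted to $B$.

**Lemma 3 (Covering bound).** *Let $B\in\mathbb R^{M\times M}$ and $0<\alpha<\kappa(\tau(B))$. There is $\eta_0>0$ with the following property. Suppose that $E\subset\mathbb R^M$ is bounded, that $T:E\to\mathbb R^M$, and that $y\mapsto T(y)-By$ is $\eta_0$-Lipschitz. Then, for every proper closed convex $\varphi$ and every $0<\varepsilon\le1$, the set*

$$E_\varepsilon=\{y\in E:\operatorname{dist}(T(y),\partial\varphi(y))\le\varepsilon\}$$

*can be covered by at most $C\varepsilon^{\alpha-M}$ balls of radius $\varepsilon$. The constant $C$ depends only on $B$, $\alpha$, and the diameter of $E$.*

*Proof.* Choose $P$ in (4) for which the sum, denoted $\tau_P$, satisfies $\kappa(\tau_P)>\alpha$. Set

$$\widetilde K=P^{-1/2}KP^{-1/2},\qquad W=P^{-1/2}(I-\widetilde K^2)^{-1/4},\qquad O=W^\top(P+K)W .$$

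Then $O=(I+\widetilde K)(I-\widetilde K^2)^{-1/2}$. In the real canonical form of $\widetilde K$, this is a direct sum of an identity block and planar rotations through the angles $\arctan s_k(\widetilde K)$. Therefore $\Omega=(O-I)(O+I)^{-1}$ is antisymmetric, with $\|\Omega\|<1$ and $\|\Omega\|_*=\tau_P$.

To a pair $(y,z)$, associate

$$a=W^{-1}y,\qquad b=W^\top\big(z+(P-S)y\big),\qquad p=b+a,\qquad q=b-a .$$

The function $\widetilde\varphi(a)=\varphi(Wa)+\frac12\langle(P-S)Wa,Wa\rangle$ is proper, closed, and convex. Let $R=\mathrm{Id}-2\operatorname{prox}_{\widetilde\varphi}$. If $z\in\partial\varphi(y)$, then $b\in\partial\widetilde\varphi(a)$, and so $q=R(p)$.

Write $p(y)$ and $q(y)$ for the values associated with $z=T(y)=By+g(y)$. They satisfy

$$p(y)=(O+I)W^{-1}y+W^\top g(y),\qquad q(y)-\Omega p(y)=(I-\Omega)W^\top g(y).$$

For small $\eta_0$, the map $y\mapsto p(y)$ is bi-Lipschitz, with constants depending only on $B$ and $P$. It follows that $q(y)=\Omega p(y)+e(p(y))$, where $e$ has Lipschitz constant $\eta=O(\eta_0)$. Extend $e$ to $\mathbb R^M$, and take $\eta_0$ small enough that Lemma 2 applies to $v=\Omega+e-R$ with $\kappa(\nu)\ge\alpha$.

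Let $y\in E_\varepsilon$. Replacing $T(y)$ by the nearest subgradient changes each of $p$ and $q$ by at most $\|W\|\varepsilon$. Hence

$$\|v(p(y))\|=\|q(y)-R(p(y))\|\le2\|W\|\varepsilon .$$

Take a maximal $\varepsilon$-separated subset of $E_\varepsilon$. For suitable constants $c,C'>0$, its images under $p$ are the centers of disjoint balls of radius $c\varepsilon$ on which $\|v\|\le C'\varepsilon$. These balls lie in one ball whose radius depends only on $B$, $P$, and the diameter of $E$. By Lemma 2, their number is at most $C\varepsilon^{\alpha-M}$. Maximality gives the required cover. ∎

### D. Exact and Approximate Impossibility

We can now state the main result.

**Theorem 1 (Impossibility at almost every measurement).** *Let $0<t\le M$.*

*(i) For any regularizer $\rho$, let $\mathcal E_t(\rho)$ be the set of $y$ that belong to a regular RED pair $(y,x)$ such that $\tau(B(x))\ge t$ and $x$ is a local minimizer of $\mathcal C_\rho(\cdot;y)$. Then*

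$$\dim_{\mathrm H}\mathcal E_t(\rho)\le M-\kappa(t).$$

*In particular, $\bigcup_{t>0}\mathcal E_t(\rho)$ has Lebesgue measure zero.*

*(ii) Suppose that $f$ is $C^1$ on $\mathcal X$ and that $Y\subset\mathbb R^M$ is compact. Let $\hat x:Y\to\mathcal X$ be continuous, with every $(y,\hat x(y))$ a regular RED pair of index at least $t$. For every $r>0$ and $0<\alpha<\kappa(t)$, there is a constant $C$ such that, for all regularizers $\rho$ and all $\varepsilon>0$,*

$$\operatorname{vol}\big\{y\in Y:\ \mathcal C_\rho(\cdot;y)\text{ has an }r\text{-local minimizer within }\varepsilon\text{ of }\hat x(y)\big\}\le C\varepsilon^\alpha .$$

*Proof.* Fix $0<\alpha<\kappa(t)$. Let $\mathcal J$ be the set of matrices $Jf(x)$ arising from regular RED pairs of index at least $t$. For $J\in\mathcal J$, let $H_J$ and $B_J$ be the corresponding values of $H$ and $B$. By (2), any two RED pairs satisfy

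$$H_J(x-x')=A^\top(y-y')+\gamma\big[f(x)-f(x')-J(x-x')\big].\tag{7}$$

Consider a family of RED pairs, any two of which obey

$$\|f(x)-f(x')-J(x-x')\|\le2\delta_J\|x-x'\|.\tag{8}$$

If $\delta_J>0$ is small, (7) gives $\|x-x'\|\le2\|H_J^{-1}A^\top\|\,\|y-y'\|$. Thus $T(y)=Ax$ is well defined on the family. Applying $AH_J^{-1}$ to (7) then shows that $T(y)-B_Jy$ has Lipschitz constant $O(\delta_J)$. We fix $\delta_J$ so small that Lemma 3 applies with $B_J$ and $\alpha$.

For (i), choose countably many $J_i\in\mathcal J$ such that the open balls of radii $\delta_i=\delta_{J_i}$ around them cover $\mathcal J$. For each integer $k\ge1$, partition $\mathbb R^N$ into countably many cubes of diameter at most $1/k$. Given $i$, $k$, and one such cube, collect the RED pairs $(y,x)$ for which

* $x$ lies in the cube, $\|y\|\le k$, and $\|Jf(x)-J_i\|<\delta_i$;
* $\|f(x')-f(x)-Jf(x)(x'-x)\|\le\delta_i\|x'-x\|$ whenever $\|x'-x\|\le1/k$;
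* $x$ is a $(1/k)$-local minimizer of $\mathcal C_\rho(\cdot;y)$.

Every pair in the definition of $\mathcal E_t(\rho)$ belongs to one of these countably many families. Each nonempty family satisfies (8) and the hypothesis of Lemma 1, so $T(y)\in\partial\varphi(y)$ throughout it. By Lemma 3, its measurements are covered by $C\varepsilon^{\alpha-M}$ balls of radius $\varepsilon$ for every $\varepsilon\le1$. They therefore have dimension at most $M-\alpha$. Taking the countable union and letting $\alpha\uparrow\kappa(t)$ proves (i).

For (ii), cover the compact set $\hat x(Y)$ by finitely many open balls in $\mathcal X$ of diameter at most $r/2$, on each of which $\|Jf-J\|\le\delta_J$ for some $J\in\mathcal J$. The RED pairs in any one ball satisfy (8).

Let $\varepsilon\le r/4$. Any two minimizers within $\varepsilon$ of that ball are at distance at most $r$, so Lemma 1 applies to the corresponding pairs. It gives $\operatorname{dist}(A\hat x(y),\partial\varphi(y))\le\|A\|\varepsilon$ for all the measurements in question. For small $\varepsilon$, Lemma 3 bounds their volume by $C\varepsilon^\alpha$, with $C$ independent of $\varphi$ and hence of $\rho$. We sum over the balls. Larger values of $\varepsilon$ are handled by increasing $C$, since $Y$ has finite volume. ∎

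Under Gaussian noise, $y$ has a bounded density for every image distribution. Part (i) thus says that, with probability one, no regular RED solution with non-symmetric response is a local minimizer of (1). Part (ii) likewise becomes a probability bound.

For $C^1$ denoisers, Theorem 1 contains [2, Thm. 1]. Indeed, suppose that $\nabla\rho=x-f(x)$ near a point where $Jf$ is non-symmetric, and take $A=I$ with $\gamma$ small. The cost is then locally convex, so the RED solutions are local minimizers for an open set of measurements. This contradicts (i). On the other hand, Alberti's theorem shows that "local minimizer" cannot be replaced by "stationary point."

### E. An Explicit Bound Under Gaussian Noise

The constant in Theorem 1(ii) is not explicit. Under global hypotheses, the argument behind (5) gives a bound that is effective at the scale of the noise.

Suppose that $f$ is non-expansive and $C^2$ on $\mathbb R^N$, and that every $y$ belongs to a regular RED pair $(y,\hat x(y))$. Subtracting two instances of (2) gives

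$$\|A(x-x')\|^2\le\langle y-y',A(x-x')\rangle .$$

Hence $T(y)=A\hat x(y)$ is well defined, monotone, and 1-Lipschitz. It is $C^2$ by the implicit function theorem, and we write $B=JT$.

**Theorem 2 (Explicit probability bound).** *In this setting, let $\Xi(y)$ be a $C^1$ field of antisymmetric matrices with $\|\Xi\|\le1$ and $\operatorname{tr}(\Xi B^\top)\ge\nu\ge8$ everywhere. Let $G=\Xi(I+B)^\top$, and suppose that the vector of column divergences of $G$ has norm at most $\beta$ everywhere. Then, for every $x^0$ and every regularizer $\rho$,*

$$\Pr\big\{\text{some global minimizer }x\text{ of (1) has }\|Ax-T(y)\|\le\varepsilon\big\}\le\Big(\frac{\varepsilon\,(2\beta+5\sqrt M/\sigma)}{\nu}\Big)^{\nu/8}.$$

*Proof.* We may assume that the event is nonempty. Apply Lemma 1 to all pairs $(y,x)$ in which $x$ is a global minimizer, and put

$$v(y)=y-\operatorname{prox}_\varphi(y+T(y)).$$

For each such pair, $y=\operatorname{prox}_\varphi(y+Ax)$. The event therefore implies $\|v(y)\|\le\varepsilon$.

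Since $\mathrm{Id}+T$ is bi-Lipschitz, we have $Jv=I-\Lambda(I+B)$ almost everywhere, with $\Lambda$ symmetric and $0\preceq\Lambda\preceq I$. Thus $\|Jv\|\le2$ and $\|G\|\le2$. Because $(I+B)^\top\Lambda(I+B)$ is symmetric,

$$\operatorname{tr}(G\,Jv)=\operatorname{tr}(\Xi B^\top)\ge\nu .$$

Let $\alpha=\nu/8\ge1$ and $\psi=(\|v\|^2+s^2)^{-\alpha/2}$, where $s>0$. Then

$$\operatorname{div}(\psi Gv)\ge\psi\,(\nu-4\alpha-\beta\|v\|).$$

The field $\psi Gv$ is locally Lipschitz and bounded, and its divergence is bounded. Gaussian integration by parts therefore gives

$$\frac\nu2\,\mathbb E\psi\le\mathbb E\Big[\psi\|v\|\Big(\beta+\frac{2\|\xi\|}\sigma\Big)\Big]\le(\mathbb E\psi)^{1-1/\alpha}\Big(\beta+\frac{2\sqrt{M+\alpha}}\sigma\Big).$$

The second step uses $\psi\|v\|\le\psi^{1-1/\alpha}$, Hölder's inequality, and $(\mathbb E\|\xi\|^\alpha)^{1/\alpha}\le\sqrt{M+\alpha}$. Since $\nu\le M$, we obtain $(\mathbb E\psi)^{1/\alpha}\le(2\beta+5\sqrt M/\sigma)/\nu$. Markov's inequality and the limit $s\downarrow0$ complete the proof. ∎

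For an affine denoiser, we may take $\Xi$ to be the polar factor of $K$, so that $\beta=0$ and $\nu=\|K\|_*$. Suppose that $\|K\|_*=\delta M\ge8$. Then every regularizer has probability at most $2^{-\delta M/8}$ of reproducing $A\hat x(y)$ to within a root-mean-square error of $\delta\sigma/10$.

## IV. Regularizers That Attain the Bound

We now show that $\kappa$ has the correct order. We first build finite sets on which an antisymmetric linear field nearly has a potential. We then repeat them across scales to handle nonlinear denoisers.

### A. Finite Configurations

Let $K$ be antisymmetric. An *$r$-configuration for $K$* is an $r$-separated subset $\Pi$ of the closed unit ball, together with a function $u:\Pi\to\mathbb R$ satisfying

$$|u(z)-u(y)-\langle Ky,z\rangle|\le\tfrac18\|z-y\|^2\qquad(y,z\in\Pi).\tag{9}$$

The next lemma obtains $u$ from the phases of Gaussian analytic functions, whose translation invariance is classical [10]. Keeping only the points that avoid random cuts at every scale is an idea borrowed from Ramsey partitions [11].

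**Lemma 4 (Weak asymmetry).** *Let $K$ act on $\mathbb C^n=\mathbb R^{2n}$ by multiplying coordinate $k$ by $i\delta_k$, where $\delta_k>0$ and $s:=\sum_k\delta_k\le s_0:=200^{-2}$. For every $0<r\le1$, there is an $r$-configuration with at least $c\,r^{-(2n-272\sqrt s)}$ points, where $c>0$ does not depend on $r$.*

*Proof.* Write $[z,y]=\sum_k\delta_kz_k\overline{y_k}$, so that $\operatorname{Im}[z,y]=\langle Ky,z\rangle$. Using multi-indices $\mu$ and independent standard complex Gaussians $g_\mu$, define

$$F(z)=\sum_\mu g_\mu\frac{\delta^{\mu/2}z^\mu}{\sqrt{\mu!}},\qquad X(F)=\sup_{\|w\|\le12}\Big|\frac{F(w)}{F(0)}-1\Big|.$$

The covariance of $F$ is $\mathbb E F(z)\overline{F(y)}=e^{[z,y]}$. Comparing covariances shows that, for each fixed $y$, the function

$$F^y(w)=F(y+w)\,e^{-[w,y]-[y,y]/2}\tag{10}$$

has the same law as $F$.

By the Cauchy–Schwarz inequality, the degree-$l$ part of $F$ is bounded on $\{\|w\|\le12\}$ by $12^l\big(\sum_{|\mu|=l}|g_\mu|^2\delta^\mu\big)^{1/2}$. The mean of this bound is at most $(12\sqrt s)^l$. Since $\mathbb E|g_0|^{-1}=\sqrt\pi$, independence gives

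$$3\,\mathbb EX(F)\le3\sqrt\pi\,\frac{12\sqrt s}{1-12\sqrt s}\le68\sqrt s<\tfrac12.\tag{11}$$

Also, $\arg F(0)$ is uniform and independent of $X(F)$.

*Selection of points.* Let $m$ be the least integer with $12\cdot2^{-m/2}\le r$, and let $F_1,\dots,F_m$ be independent copies of $F$. Consider points $y$ of the unit ball at which no $F_j(2^{j/2}y)$ vanishes. Set $\theta_0(y)=0$. Recursively, let $\theta_j(y)$ be the argument of $F_j(2^{j/2}y)$ for which

$$\psi_j(y):=\theta_j(y)-2\theta_{j-1}(y)\in(-\pi,\pi].$$

Put $X_0(y)=s$ and $X_j(y)=X\big(F_j^{\,2^{j/2}y}\big)$. Call $y$ *good* if, for all $1\le j\le m$,

$$X_j(y)<1\quad\text{and}\quad|\psi_j(y)|<\pi\big(1-\tfrac12X_j(y)-X_{j-1}(y)\big).\tag{12}$$

For fixed $y$, the variables $X_1,\dots,X_m$ are independent copies of $X(F)$. Conditionally on them, the $\psi_j$ are independent and uniform. For $a,b\ge0$, we have $(1-a-b)_+\ge(1-2a)_+(1-2b)_+$. Together with (11), this gives

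$$\begin{aligned}\Pr\{y\text{ is good}\}&\ge\mathbb E\prod_{j=1}^m(1-X_j)_+(1-2X_{j-1})_+\\&\ge(1-2s)\big(1-3\,\mathbb EX(F)\big)^m\\&\ge(1-2s)\,2^{-136m\sqrt s}\ \ge\ (1-2s)(r/17)^{272\sqrt s}.\end{aligned}$$

By Fubini's theorem, there is a realization in which the good points occupy at least this fraction of the unit ball. Let $\Pi$ be a maximal $r$-separated set of good points. The balls of radius $r$ centered on $\Pi$ cover all good points, so $\Pi$ has the claimed size.

*Construction of the potential.* Let $u=2^{-m}\theta_m$. Summing the increments $2^{-l}\psi_l$ gives

$$|u-2^{-j}\theta_j|\le\pi2^{-j}\qquad(0\le j\le m).\tag{13}$$

Fix distinct $y,z\in\Pi$, and let $j$ be the largest integer with $\|z-y\|\le12\cdot2^{-j/2}$. Then $0\le j\le m$ and $\|z-y\|^2>72\cdot2^{-j}$. We claim that

$$e_l:=\theta_l(z)-\theta_l(y)-2^l\langle Ky,z\rangle\quad\text{satisfies}\quad|e_l|\le\tfrac\pi2X_l(y)\qquad(0\le l\le j).$$

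For $l=0$, this follows from $|\langle Ky,z\rangle|\le s$. For $l\ge1$, (10) shows that $e_l$ is congruent modulo $2\pi$ to the argument of a number within distance $X_l(y)<1$ of $1$. Hence $|e_l-2\pi k|\le\frac\pi2X_l(y)$ for some integer $k$. Since $e_l=2e_{l-1}+\psi_l(z)-\psi_l(y)$, the induction hypothesis and (12) give

$$2\pi|k|\le\tfrac\pi2X_l(y)+\pi X_{l-1}(y)+\pi+|\psi_l(y)|<2\pi .$$

So $k=0$, which proves the claim. Combining the case $l=j$ with (13), we find

$$|u(z)-u(y)-\langle Ky,z\rangle|\le\tfrac{5\pi}2\,2^{-j}\le\tfrac18\|z-y\|^2 .\qquad∎$$

**Lemma 5 (Arbitrary asymmetry).** *There is a universal constant $C_1$ with the following property. For every antisymmetric $K\in\mathbb R^{M\times M}$ and every $0<r\le1$, there is an $r$-configuration with at least $c\,r^{-(M-C_1\kappa(\tau))}$ points. Here $\tau=\tau(I+K)$, and $c>0$ does not depend on $r$.*

*Proof.* Decompose $\mathbb R^M$ orthogonally into $\ker K$ and planes on which $K$ acts as $i\delta_k$, with $\delta_k>0$. Then $\Sigma:=\sum_k\min\{1,\delta_k\}\le\frac54\tau$. We choose a configuration in each of the following subspaces and record its *loss*, meaning the dimension of the subspace minus the exponent of $1/r$ in the number of points.

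* In $\ker K$, use a grid with $u=0$. The loss is $0$.
* In each plane with $\delta_k>s_0/2$, use a grid on a line through the origin, with $u=0$. The loss is $1$.
* Group the remaining planes into blocks with $\sum\delta_k\in(s_0/2,s_0]$, leaving at most one smaller block, and apply Lemma 4. Each full block loses less than $2$, and the smaller block loses at most $272\sqrt\Sigma$.

There are at most $2\Sigma/s_0$ large planes and full blocks in total. The total loss is therefore at most $4\Sigma/s_0+272\sqrt\Sigma\le C_1\kappa(\tau)$.

Take the Cartesian product of the configurations and add their potentials. Inequality (9) is preserved, since the subspaces are orthogonal and invariant under $K$. Finally, divide the points by $\sqrt M$ and the potential by $M$. This places the set in the unit ball and changes the separation by a factor independent of $r$, which is absorbed in $c$. ∎

### B. Sharpness for Nonlinear Denoisers

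**Theorem 3 (Sharpness).** *There is a universal constant $C_0$ with the following property. Let $f$ be $C^1$ on $\mathcal X$, and let $(y_0,x_0)$ be a regular RED pair whose response has symmetric part $S\succ0$ and index $\tau_0>0$. Let $\hat x$ be the local branch of RED solutions through this pair, and let $Y$ be any neighborhood of $y_0$ in its domain. Then there are a continuous real-valued regularizer $\rho$ and a compact set $E\subset Y$ of Hausdorff dimension*

$$d\ge M-C_0\kappa(\tau_0)$$

*such that the following hold.*

*(i) For every $y\in E$, the RED solution $\hat x(y)$ is the unique global minimizer of $\mathcal C_\rho(\cdot;y)$.*

*(ii) For some $c>0$ and all small $\varepsilon$, there is a subset of $Y$ of volume at least $c\,\varepsilon^{M-d}$ on which global minimizers exist and all lie within $\varepsilon$ of $\hat x(y)$.*

*Proof.* We first construct $E$ and a potential on it. Work with the normalized map

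$$T(y)=S^{-1/2}A\hat x(y_0+S^{-1/2}y).$$

This change of coordinates preserves the pairings $\langle A\hat x(y),z-y\rangle$. It gives $JT(0)=I+K$, with $K$ antisymmetric and $\tau(I+K)=\tau_0$.

Put $L=1+\|K\|$, $b=1/(100L)$, and $C_0=C_1+1$. By Lemma 5, we can fix a small $r$ and an $r$-configuration $(\Pi,u)$ such that

$$d:=\frac{\log|\Pi|}{\log(1/(br))}\ge M-C_0\kappa(\tau_0).$$

After subtracting a constant from $u$, (9) gives $|u|\le L$. Let $\eta=r^2/100$. Choose $\ell_0$ so small that the closed ball of radius $2\ell_0$ about the origin corresponds to a subset of the interior of $Y$, and that $\|JT-(I+K)\|\le\eta$ on this ball.

Within the ball, let $\omega(y,z)$ be the line integral of $T$ along the segment from $y$ to $z$. Let $\Delta(c,y,z)=\omega(c,y)+\omega(y,z)+\omega(z,c)$. By Stokes' theorem,

$$|\Delta(c,y,z)-\langle K(y-c),z-c\rangle|\le\eta\|y-c\|\,\|z-c\|.\tag{14}$$

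In particular, $|\Delta(c,y,z)|\le L\|y-c\|\,\|z-c\|$.

*The set and its potential.* Let $\ell_j=\ell_0(br)^j$. For a sequence $\pi_1,\pi_2,\dots$ in $\Pi$, define $c_0=0$, $\varphi_0=0$, and

$$c_{j+1}=c_j+\ell_j\pi_{j+1},\qquad\varphi_{j+1}=\varphi_j+\omega(c_j,c_{j+1})+\ell_j^2u(\pi_{j+1}).$$

Let $E$ be the set of limits $y=\lim c_j$, and put $\varphi(y)=\lim\varphi_j$. We check below that distinct sequences have distinct limits. We have $\|y-c_j\|\le2\ell_j$.

When $j$ increases by one, the quantity $\varphi_j+\omega(c_j,y)$ changes by $\Delta(c_j,c_{j+1},y)+\ell_j^2u(\pi_{j+1})$, which has magnitude at most $3L\ell_j^2$. Summing these changes gives

$$|\varphi(y)-\varphi_j-\omega(c_j,y)|\le4L\ell_j^2.\tag{15}$$

In particular, $\varphi$ is bounded.

Consider two sequences, with limits $y$ and $z$, that first differ in position $j+1$, where their entries are $\pi$ and $\pi'$. Put $a=c_j+\ell_j\pi$, $a'=c_j+\ell_j\pi'$, and $D=\|a-a'\|\ge r\ell_j$. Then $\ell_{j+1}\le bD$, so

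$$\|y-a\|\le2bD,\qquad\|z-a'\|\le2bD,\qquad\|z-y\|\ge0.96D .$$

Thus $\varphi$ is well defined. Moreover, $E$ is a disjoint union of $|\Pi|$ copies of itself with ratio $br$, so it has dimension $d$.

By (15) at level $j+1$, the quantity $\varphi(z)-\varphi(y)-\omega(y,z)$ differs by at most $8Lb^2D^2$ from

$$\big[\ell_j^2\big(u(\pi')-u(\pi)\big)-\Delta(c_j,a,a')\big]+\Delta(a',z,a)+\Delta(a,z,y).$$

By (9) and (14), the bracket has magnitude at most $D^2/8+\eta\ell_j^2\le0.135D^2$. The other two terms have total magnitude at most $(4b+4b^2)LD^2$. Hence

$$|\varphi(z)-\varphi(y)-\omega(y,z)|\le0.185D^2\le\tfrac14\|z-y\|^2 .$$

The symmetric part of $JT$ is at least $(1-\eta)I$, so $\omega(y,z)\ge\langle T(y),z-y\rangle+\frac{1-\eta}2\|z-y\|^2$. We conclude that

$$\varphi(z)\ge\varphi(y)+\langle T(y),z-y\rangle+\tfrac18\|z-y\|^2\qquad(y,z\in E).$$

*The regularizer.* Return to the original coordinates. Since $\hat x$ is Lipschitz near $E$, there is $\mu>0$ such that

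$$\varphi(z)\ge\varphi(y)+\langle A\hat x(y),z-y\rangle+\mu\|\hat x(z)-\hat x(y)\|^2\qquad(y,z\in E).\tag{16}$$

Define $\rho$ by

$$\gamma\rho(x)=\sup_{z\in E}\big\{\langle z,Ax\rangle-\varphi(z)+\mu\|x-\hat x(z)\|^2\big\}-\tfrac12\|Ax\|^2 .$$

The supremum is finite and convex in $x$, so $\rho$ is continuous.

Fix $y\in E$. By (16), the supremum at $x=\hat x(y)$ is attained at $z=y$. Using $z=y$ as a lower bound at other points $x$, we obtain, for every $y'\in\mathbb R^M$,

$$\sigma^2\big[\mathcal C_\rho(x;y')-\mathcal C_\rho(\hat x(y);y')\big]\ge\mu\|x-\hat x(y)\|^2-\|A\|\,\|y'-y\|\,\|x-\hat x(y)\| .$$

Taking $y'=y$ proves (i).

For general $y'$, the same inequality shows that global minimizers exist and lie within $\|A\|\,\|y'-y\|/\mu$ of $\hat x(y)$. When $y'$ is near $E$, they therefore lie within a constant multiple of $\operatorname{dist}(y',E)$ of $\hat x(y')$. For each $j$, the set $E$ contains $|\Pi|^j$ points separated by a constant multiple of $(br)^j$. Its $\varepsilon$-neighborhood thus has volume at least a constant multiple of $\varepsilon^{M-d}$, which proves (ii). ∎

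The index is continuous where $S\succ0$. Theorems 1 and 3 therefore show that, as the neighborhood of $y_0$ shrinks, the smallest codimension of agreement achievable by a regularizer tends to a value between

$$\kappa(\tau_0)\quad\text{and}\quad C_0\,\kappa(\tau_0).$$

The same bounds hold for the exponent of approximate agreement. For example, suppose that all singular values of $S^{-1/2}KS^{-1/2}$ equal $\delta\le1$. The codimension then has order $\sqrt{M\delta}$ when $\delta\le1/M$, and order $M\delta$ when $\delta\ge1/M$.

Our value of $C_0$ is large, and we have not determined the exact codimension. However, the coefficient $1/2$ in (3) cannot be increased. Using a line in every plane in Lemma 5 yields codimension at most $\operatorname{rank}(K)/2$ plus an arbitrarily small amount, while $\tau_0\to\operatorname{rank}K$ as the nonzero singular values of $S^{-1/2}KS^{-1/2}$ tend to infinity.

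### C. Relation to Existing Work

Gribonval and Nikolova [8] characterized proximity operators of nonconvex penalties as selections of convex subdifferentials, and derived Jacobian symmetry as a necessary condition for smooth ones. This excludes exact agreement on open sets. A measure-zero conclusion can also be drawn from their approach, using the almost-everywhere twice differentiability of convex functions. Theorems 1 and 3 add the matching bounds on dimension and on approximate agreement.

Eliasof, Liò, and Schönlieb [12] use the symmetry of the response matrix for $C^2$ regularizers. They also show that the response *covariance* of a plug-and-play solver at one measurement can be matched without symmetry. Liu [13] gives lower bounds on the error incurred when one regularizer must reproduce posterior means at two noise levels. Those denoisers have symmetric Jacobians, so the obstruction there is a different one.

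Positive results restore an objective by restricting the denoiser or changing the geometry. Examples include cyclically firmly non-expansive denoisers [14], gradient-step denoisers [15], and linear kernel denoisers in a weighted inner product [16]. Our results concern the loss in (1) and the unmodified equation (2).

The closest geometric work concerns functions with prescribed gradient. Balogh [17] showed that the set where a $C^{1,1}$ function has the standard rotational field as its gradient has less than full dimension, and that this dimension can be arbitrarily close to full. Alberti, Massaccesi, and Merlo [18] extended the latter construction to general distributions of planes. Our use of Cantor sets in Theorem 3 follows these works in spirit. To our knowledge, the dimension-free law $\max\{\tau,\sqrt\tau\}$, inequality (6), and the construction in Lemma 4 are new.

## V. Conclusion

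The theorem of [2] shows that Jacobian asymmetry prevents a gradient identity from holding everywhere. We showed that a non-symmetric response prevents regular RED solutions from locally minimizing any cost of the form (1), except on a set of measurements of codimension at least $\max\{\tau/2,\sqrt\tau/8\}$. The same exponent limits approximate agreement, uniformly over all regularizers. For continuously differentiable denoisers with positive definite response, both conclusions are sharp up to a universal factor.
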